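\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ain}{a_{\rm in}}
\newcommand{\aout}{a_{\rm out}}
\newcommand{\Cin}{C_{\rm in}}
\newcommand{\Cout}{C_{\rm out}}

\begin{document}

\title{Two cycles on the Bandwagon: The complete phase diagram of a lifetime utility model with crowding effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many persistent rhythms can a society of forward-looking conformists sustain? We answer this question for the two-state mean field game with crowding effects of Dai Pra, Sartori and Tolotti, where a periodic equilibrium had been found numerically. For every discount rate $\lambda>0$, mobility $\mu>0$ and crowding intensity $\e\in(0,1]$, we classify all bounded solutions of the mean field game equation. There are two thresholds, with $27\lambda^2/(8\e^2)<\mu_*<\hat\mu<9\lambda^2/\e^2$, such that the number of non-constant periodic orbits is zero for $\mu<\mu_*$, one for $\mu=\mu_*$, two for $\mu_*<\mu<\hat\mu$, and one for $\mu\ge\hat\mu$. This proves the predicted existence and uniqueness of a cycle at high mobility. It also corrects the predicted scenario: periodicity starts with a fold of cycles, strictly before the separatrix forms.
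\end{abstract}

\begin{quote}
\textbf{Keywords:} Consensus; Li\'enard equation; Limit cycles; Mean field games; Opinion dynamics
\end{quote}

\section*{Introduction}

A population whose members gain from imitating each other can usually coordinate in more than one way (see \cite{Sch}, \cite{BD}). When agents look ahead and adjusting is costly, the outcome depends on expectations as well as on the initial state (see \cite{Kr}, \cite{Ma}), and expectations may even sustain cycles (see \cite{DF}). Mean field games (see \cite{LL}, \cite{HMC}) are a natural setting for these questions. For binary states and a finite horizon, multiplicity of equilibria has been analyzed in \cite{CDFP}, \cite{BZ} and \cite{DST23}.

Periodic behavior is harder to establish. It appears in the Mexican wave model of \cite{GLL} and in the oscillator game of \cite{Yin}. Oscillating and periodic solutions of other non-monotone games are obtained by bifurcation from a stationary state in \cite{Ci} and \cite{CN}. Discounting often removes periodicity. In the two-state synchronization game of \cite{HS}, periodic equilibria exist for the ergodic cost, while discounted equilibria converge to stationary ones. For discounted potential games on the torus, periodic equilibria are ruled out in \cite{Ho}.

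Our starting point is the discounted model of Dai Pra, Sartori and Tolotti \cite{DST}, in which the cost of changing opinion depends on the size of one's own party.\footnote{We refer throughout to the arXiv version of \cite{DST}.} They describe three regimes, in terms of the mobility $\mu$ and the discount rate $\lambda$: a unique equilibrium for $\mu\le\lambda^2/8$; transient oscillations followed by consensus for $\lambda^2/8<\mu\le\hat\mu$; and a unique periodic orbit for $\mu>\hat\mu$. Here $\hat\mu$ is the value at which the stable manifolds of the two consensus states join in a separatrix, from which the periodic orbit is said to bifurcate. As the authors point out, the evidence for the periodic orbit is numerical. We know of no later proof of its existence, and of no bound on the number of periodic orbits.

In this paper we determine all the equilibria of that model, for all positive values of mobility and discount rate and all crowding intensities in $(0,1]$. The predictions of \cite{DST} for $\mu\le\lambda^2/8$ and for $\mu>\hat\mu$ turn out to be true, but the one for the range in between does not. There is a further threshold $\mu_*<\hat\mu$ at which \emph{two} cycles are born together. The outer one is repelling and disappears at $\hat\mu$. The inner one is attracting and survives for every larger mobility. We also bound both thresholds explicitly, and compute their asymptotics for weak crowding. As in \cite{DST}, all results concern the limit of infinitely many agents; we do not study the convergence of the $N$-player game.

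The main observation is that eliminating the average opinion from the mean field game equation leaves a Li\'enard equation. We can then adapt the method by which Rychkov \cite{Ry} and Zhang (see \cite[Chapter 4]{Zh}, and also \cite{CHX}) proved that certain symmetric Li\'enard systems have at most two limit cycles. We combine it with monotonicity in a parameter, in the spirit of the rotated vector fields of Duff \cite{Du}. The versions of these arguments that we need are proved in full, and no proof relies on numerical computation.

\section*{The microscopic model}

We recall the game of \cite{DST}. Each of $N$ agents holds an opinion $\sigma_i(t)\in\{-1,1\}$. She chooses, as a function of time and of the current opinions, the rate $u_i(t)\ge0$ at which her opinion flips. With $m_N=\frac1N\sum_i\sigma_i$, her objective is to maximize
\[
\E\left[\int_0^{+\infty}e^{-\lambda t}\left(\sigma_i(t)m_N(t)-\frac{u_i^2(t)}{2\mu\,(1+\e\,\sigma_i(t)m_N(t))}\right)dt\right].
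\]
The parameters are the discount rate $\lambda>0$, the mobility $\mu>0$ and the crowding intensity $\e\in(0,1]$. The first term rewards agreement with the majority. The second is the cost of effort, which is higher for members of the minority. If its denominator vanishes, only $u_i=0$ is allowed, at no cost. We leave aside the case $\e=0$, for which periodic orbits are excluded in \cite{DST}.

\section*{The macroscopic model}

In the mean field game, $m_N$ is replaced by a deterministic path $m(t)$. This path must equal the mean opinion of an agent who responds optimally to it. Let $V(\sigma,t)$ be the value function of that agent, and set $z(t)=V(-1,t)-V(1,t)$. The optimal rate is $\mu(1+\e\sigma m)(\sigma z)^+$, and the Hamilton-Jacobi-Bellman and Kolmogorov equations reduce to
\begin{equation}\label{mfg}
\left\{
\begin{aligned}
\dot z&=\tfrac{\mu}{2}z|z|+\tfrac{\mu\e}{2}mz^2+\lambda z+2m,\\
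\dot m&=-(1+\e)\mu m|z|-\mu(1+\e m^2)z.
\end{aligned}
\right.
\end{equation}
The derivation and the verification argument are in \cite{DST}. Only $m(0)=m_0\in[-1,1]$ is prescribed, while $z(0)$ reflects the agents' expectations. Following \cite{DST}, we call \emph{equilibrium} a solution of \eqref{mfg} with $m_0\in[-1,1]$ that is defined and bounded on $[0,+\infty)$.

The vector field in \eqref{mfg} is locally Lipschitz and odd, and the strip $S=\mathbb{R}\times[-1,1]$ is forward invariant. The strip contains three rest points: the origin $O$, a point $P$ with $m=1$, and $Q=-P$. We say that an equilibrium \emph{reaches consensus} on $+1$ or on $-1$ if it converges to $P$ or to $Q$, respectively. A \emph{cycle} is a non-constant periodic orbit in $S$, and its \emph{amplitude} is the maximum of $|m|$ along it. An equilibrium is \emph{oscillating} if it lies on a cycle or converges to one.

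\section*{Crowding effects: the four regimes \& their thresholds}

We now state our results. Their proofs are postponed to Appendices A, B and C.

\subsection*{The four regimes}

\begin{theorem}\label{th1}
Let $\lambda>0$ and $\e\in(0,1]$. For every $\mu>0$, each equilibrium other than $O$ either reaches consensus or is oscillating, and each cycle is symmetric about $O$. There are thresholds $\lambda^2/8<\mu_*<\hat\mu<+\infty$, with $\mu_*/\lambda^2$ and $\hat\mu/\lambda^2$ depending only on $\e$, which separate the following regimes.
\begin{itemize}
\item[(a)] \emph{Low mobility:} $\mu\le\lambda^2/8$. There is exactly one equilibrium for each $m_0$. If $m_0\ne0$, it reaches consensus on $\operatorname{sign}(m_0)$.

\item[(b)] \emph{Moderate mobility:} $\lambda^2/8<\mu<\mu_*$. There are no cycles.

\item[(c)] \emph{Intermediate mobility:} $\mu_*\le\mu<\hat\mu$. For $\mu>\mu_*$ there are exactly two cycles, both hyperbolic. The inner one, $\Cin$, is attracting and the outer one, $\Cout$, is repelling. For $\mu=\mu_*$ there is a single cycle $\Cin=\Cout$, attracting from inside and repelling from outside. In both cases the oscillating equilibria are exactly the solutions other than $O$ that start on or inside $\Cout$. Those that start strictly inside converge to $\Cin$.

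\item[(d)] \emph{High mobility:} $\mu\ge\hat\mu$. There is exactly one cycle $\Cin$, and it is hyperbolic and attracting. For each $m_0$, the initial values $z(0)$ of the equilibria form a compact interval of positive length. Its left and right endpoints lead to consensus on $+1$ and on $-1$, respectively. Its interior points, apart from $O$, lead to $\Cin$, unless $\mu=\hat\mu$ and $|m_0|=1$, in which case they lead to consensus on $-m_0$.
\end{itemize}
The points $P$ and $Q$ are joined by a heteroclinic loop if and only if $\mu=\hat\mu$.

The amplitudes $\ain$, $\aout$ of the two cycles are continuous in $\mu$ and have a common value $a_*\in(0,1)$ at $\mu_*$. The first decreases strictly to $0$ as $\mu\uparrow+\infty$, and the second increases strictly to $1$ as $\mu\uparrow\hat\mu$.

Finally, in regimes (b) and (c) there is a sequence $1>\alpha_1>\alpha_2>\cdots$, with limit $0$ in (b) and $\aout$ in (c), such that the number of equilibria that start from $m_0$ and reach consensus is
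\begin{equation}\label{count}
1+2\,\#\{n\ge1:\alpha_n>|m_0|\}+\#\{n\ge1:\alpha_n=|m_0|\}.
\end{equation}
\end{theorem}

Part (a) is stated in \cite{DST}. So are, on numerical grounds, the unique cycle and the two consensus equilibria for $\mu>\hat\mu$. Our $\hat\mu$ is the separatrix value of that paper. Thus the assertion made there, that equilibria with $m_0\neq 0$ reach consensus whenever $\mu\le\hat\mu$, fails on the whole interval $[\mu_*,\hat\mu]$.

The word ``attracting'' refers to the flow of \eqref{mfg}. For the game it means indeterminacy: a continuum of self-fulfilling expectations leads to the same rhythm. For $\mu>\hat\mu$ this happens from \emph{every} initial state, even a unanimous one. More precisely, a unanimous society has no equilibrium other than staying unanimous if and only if $\mu<\hat\mu$.

Why do cycles appear before the separatrix? The divergence of the vector field in \eqref{mfg} is $\lambda-\mu\e(|z|+mz)$. Heuristically, discounting amplifies the swings of opinion and crowding damps them. The damping term vanishes at $O$, where nobody wishes to move, and also at $P$ and $Q$, where nobody is left to move. Very small swings therefore grow. So do swings close to the separatrix, since they spend most of their time near consensus. At $\mu=\hat\mu$, an attracting cycle must then already lie between the origin and the separatrix.

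\subsection*{Locating the thresholds}

For $a\in[0,1]$ set
\[
I(a)=\int_{-1}^1\sqrt{\frac{1-r^2}{1-ar}}\,dr,
\qquad\text{and let}\qquad
\kappa=\frac98\min_{0<a\le1}\left(\frac{I(a)}{a}\right)^2 .
\]

\begin{theorem}\label{th2}
Let $\lambda>0$.
\begin{itemize}
\item[(a)] For every $\e\in(0,1]$,
\[
\frac{27}{8}\,\frac{\lambda^2}{\e^2}<\mu_*<\hat\mu<9\,\frac{\lambda^2}{\e^2}.
\]
\item[(b)] We have $\kappa<4$ and, as $\e\to0$,
\[
\mu_*=(\kappa+O(\e))\frac{\lambda^2}{\e^2},\qquad \hat\mu=(4+O(\e))\frac{\lambda^2}{\e^2}.
\]
\item[(c)] For fixed $\e\in(0,1]$ and $\mu\to+\infty$, the amplitude of $\Cin$ is asymptotic to $3\pi\lambda/(4\e\sqrt{2\mu})$, and its period to $\pi\sqrt{2/\mu}$.
\end{itemize}
\end{theorem}

For $\lambda=\e=1/2$, part (a) gives $3.375<\hat\mu<9$, in agreement with the value $4.558$ computed in \cite{DST}. Numerically $\kappa\approx3.96$. For weak crowding the two thresholds thus differ by about one percent, which may explain why regime (c) went unnoticed.

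\section*{Conclusions}

In the model of \cite{DST}, any positive amount of crowding produces persistent oscillations once the mobility is large enough, and the required mobility is of order $\lambda^2/\e^2$. The transition takes place in two steps. At $\mu_*$, oscillations of positive amplitude become possible for a sufficiently divided society. Beyond $\hat\mu$, they are possible from every initial state. Which of these equilibria are limits of Nash equilibria of the $N$-player game is a question that we leave open.

\subsection*{Appendix A. Derivation of the amplitude curve}

Set $\delta=\lambda/\sqrt\mu$, $x=\sqrt\mu\,z/2$ and $\tau=\sqrt\mu\,t$. From now on a dot denotes $d/d\tau$. Define
\[
D(x)=1+\e x^2,\qquad R(x)=1-\delta x-(1-\e)x^2 .
\]
Let $\xi$ be the positive zero of $R$, and note that $\xi\le1/\delta$. By symmetry it is enough to write \eqref{mfg} for $x\ge0$, where it becomes
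\begin{equation}\label{sys}
\left\{
\begin{aligned}
\dot x&=(1+\e m)x^2+\delta x+m=D(x)(1+m)-R(x),\\
\dot m&=-2x(1+m)(1+\e m).
\end{aligned}
\right.
\end{equation}
The rest points in $S$ are $O$, $Q=(\xi,-1)$ and $P=-Q$. Near $O$ the field is $(\delta x+m,-2x)$ up to quadratic terms, so $O$ is a source. For $\e=1$ the points $P$ and $Q$ are not hyperbolic, and we shall not linearize at them. Solutions that blow up are counted as unbounded.

While $x\ge0$, the line $m=-1$ cannot be reached in finite time from $m>-1$. In the region $x>0$, $m>-1$ the variable $s=-m$ is strictly increasing, and $w=(1-s)x^2$ satisfies
\begin{equation}\label{scalar}
(1-\e s)\frac{dw}{ds}=\delta x-s,\qquad x=\sqrt{\frac{w^+}{1-s}} .
\end{equation}
The right-hand side is nondecreasing in $w$. Hence
\begin{equation}\label{expand}
|w(s)-\tilde w(s)|\ \text{is nondecreasing in $s$ for any two solutions of \eqref{scalar}.}
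\end{equation}

\begin{lemma}\label{basic}
The following hold in $S$.
\begin{itemize}
\item[(i)] A solution through a point other than $Q$ with $x\ge\xi$ has $x>\xi$ afterwards, and is unbounded.
\item[(ii)] A solution starting with $x>0$ either reaches $\{0\}\times[-1,0)$ in finite time, or keeps $x>0$. In the second case it converges to $Q$ or is unbounded.
\item[(iii)] Exactly one non-constant orbit converges to $Q$. We denote its part in $S$ by $\Gamma$.
\item[(iv)] If $\delta\ge\sqrt8$, the set $U=\{(x,m)\in S: x\ge0,\ m\ge-\delta x/2\}\setminus\{O\}$ is forward invariant, and all solutions in it are unbounded.
\end{itemize}
\end{lemma}

\begin{proof}
(i) At such a point $\dot x>0$. Afterwards $\dot x\ge-R(x)$, which is positive and increasing for $x>\xi$.

(ii) At a first zero of $x$ we have $m=\dot x\le0$, and $m\ne0$ because $O$ is a rest point. Suppose that $x$ stays positive and bounded. Then $m$ decreases to a limit $m_\infty$, and the $\omega$-limit set is a compact invariant subset of $[0,\xi]\times\{m_\infty\}$. If $m_\infty>-1$, invariance forces this set to be $\{O\}$, which is impossible for a source. So $m_\infty=-1$. On this line $\dot x=-R(x)<0$ for $0\le x<\xi$, so the set is $\{Q\}$.

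(iii) Solutions starting on $[0,\xi]\times\{-1/2\}$ can leave the rectangle $[0,\xi]\times[-1,-1/2]$ only through its vertical sides, and they do so transversally. The initial points leading to the two sides form disjoint, nonempty, relatively open sets. Hence some solution never leaves, and it converges to $Q$ by (ii).

A non-constant solution converging to $Q$ eventually has $x>0$ and $m>-1$, since $Q$ is repelling within the line $m=-1$. It therefore gives a solution of \eqref{scalar} with $w(s)\to0$ as $s\uparrow1$. By \eqref{expand}, any two such solutions coincide.

(iv) At points of $S$ with $x>0$ and $m=-\delta x/2$,
\[
\dot m+\tfrac\delta2\dot x>\left(\tfrac{\delta^2}{4}-2\right)x\ge0 .
\]
Also $\dot x>0$ for $x=0$, $m>0$. So $U$ is forward invariant, and in it $\dot x\ge\delta x/2$.
\end{proof}

We now compare, on the axis $m=0$, the orbits coming from above with those going below.

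\medskip\noindent\emph{Orbits from above.} For $a\in(0,1]$, follow the solution from $(0,a)$. While $m\ge0$, both $x$ and $w$ increase, and \eqref{scalar} gives $w\le a(\delta\sqrt w+a)$. So the solution reaches $m=0$, transversally, with a value $w=W_-(a,\delta)>0$. The function $W_-$ is continuous, strictly increasing in $a$, and tends to $0$ as $a\to0$. It is also strictly increasing in $\delta$. Indeed, the arc solves the regular equation $dm/dx=\dot m/\dot x$, whose right-hand side is strictly increasing in $\delta$ for $x>0$.

\medskip\noindent\emph{Orbits going below.} For $b\in(0,1)$, follow the solution through $(0,-b)$ backward in time. For $b=1$, follow $\Gamma$ backward from $Q$. While $m<0$ the solution stays in $0<x<\xi$, by Lemma \ref{basic}(i) and because $\dot x=m$ on $x=0$. Since $m$ is monotone, it either reaches $m=0$ with $x>0$ or tends to $O$. In both cases we get a solution $w_b$ of \eqref{scalar} on $[0,b)$ with $w_b(b-)=0$. Put $W_+(b,\delta)=w_b(0)\ge0$.

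Since orbits do not cross, $W_+$ is nondecreasing in $b$, and strictly increasing where it is positive. It is nonincreasing in $\delta$. To see this, let $\tilde w_b$ correspond to $\tilde\delta>\delta$. The difference $\tilde w_b-w_b$ is nondecreasing wherever it is positive, and it tends to $0$ at $b$, so it is never positive.

By \eqref{expand}, equation \eqref{scalar} has unique solutions in the backward direction. Hence $W_+$ is continuous on $(0,1)\times(0,+\infty)$. Continuity extends to $b=1$, because \eqref{expand} also gives
\[
0\le W_+(1,\delta)-W_+(b,\delta)\le w_1(b)\le(1-b)/\delta^2 .
\]

\medskip\noindent\emph{The half-return map.} By Lemma \ref{basic}, the solution from $(0,a)$ behaves as follows. If $W_-(a,\delta)>W_+(1,\delta)$, it stays to the right of the final arc of $\Gamma$ and is unbounded. If equality holds, it lies on $\Gamma$. If $W_-(a,\delta)<W_+(1,\delta)$, it returns to $x=0$ at a point $(0,-b)$, where $b\in(0,1)$ is determined by $W_+(b,\delta)=W_-(a,\delta)$. In this last case we write $b=\Pi(a,\delta)$, or simply $\Pi(a)$.

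The map $\Pi$ is strictly increasing in $a$. It is analytic, since \eqref{sys} is polynomial and the crossings are transversal. By symmetry, the values of $|m|$ at successive zeros of $x$ along a solution are iterates of $\Pi$, so they form a monotone sequence. Every cycle meets $x=0$, by Lemma \ref{basic}(ii). Therefore cycles correspond exactly to fixed points of $\Pi$. Each cycle is symmetric about $O$, and the fixed point is its amplitude.

\begin{lemma}\label{curve}
There is a continuous function $\Delta:(0,1]\to(0,\sqrt8)$ such that $W_-(a,\delta)-W_+(a,\delta)$ has the sign of $\delta-\Delta(a)$. In particular, a cycle of amplitude $a\in(0,1)$ exists if and only if $\delta=\Delta(a)$, and
\begin{equation}\label{sign}
\operatorname{sign}(\Pi(a,\delta)-a)=\operatorname{sign}(\delta-\Delta(a))
\end{equation}
wherever $\Pi$ is defined.
\end{lemma}

\begin{proof}
The difference $W_--W_+$ is continuous and strictly increasing in $\delta$. For $\delta\ge\sqrt8$ it is positive, because $W_+=0$ by Lemma \ref{basic}(iv). As $\delta\to0$, \eqref{scalar} gives, for $a\le1$ and $b<1$,
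\[
W_-(a,\delta)\to\int_0^a\frac{s\,ds}{1+\e s},\qquad W_+(b,\delta)\to\int_0^b\frac{s\,ds}{1-\e s}.
\]
Since $\e>0$, the second limit exceeds the first when $b<a$ is close to $a$. As $W_+(a,\delta)\ge W_+(b,\delta)$, the difference is negative for small $\delta$. So it has a unique zero $\Delta(a)$, which is continuous in $a$. The remaining claims follow from the monotonicity of $W_+$ in $b$.
\end{proof}

\begin{lemma}\label{small}
Let $a\in(0,1]$ and $\delta=\Delta(a)$. Let $w$ be the solution of \eqref{scalar} on $(-a,a)$ given by the orbit of $(0,a)$. As $\e a\to0$, with absolute implied constants,
\[
w(s)=\frac{a^2-s^2}{2}\,(1+O(\e a)),\qquad
\Delta(a)=\frac{2\sqrt2}{3}\,\frac{\e a}{I(a)}\,(1+O(\e a)).
\]
In particular $\Delta(0+)=0$ for each $\e$.
\end{lemma}

\begin{proof}
Assume $\e a\le1/4$. The function $w$ vanishes at $\pm a$ and has bounded derivative, so $M=\sup 2w(s)/(a^2-s^2)$ is finite. Since $a^2-s^2\le2a^2(1-s)$ for $|s|\le a$, we have $x\le a\sqrt M$.

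The function $q(s)=(1-\e s)w-(a^2-s^2)/2$ vanishes at $\pm a$, and $q'=\delta x-\e w$. Integrating from the nearer endpoint and using $a(a-|s|)\le a^2-s^2$, we get
\begin{equation}\label{qbound}
|q(s)|\le\frac{a^2-s^2}{2}\left(2\delta\sqrt M+\e aM\right).
\end{equation}
Hence $(1-2\e a)M\le1+2\delta\sqrt M$. Since $\delta<\sqrt8$, this bounds $M$ by an absolute constant. Integrating $q'$ over the whole interval gives
\begin{equation}\label{balance}
\delta\int_{-a}^ax\,ds=\e\int_{-a}^aw\,ds .
\end{equation}
As $w\le2x^2\le2a\sqrt M\,x$, it follows that $\delta=O(\e a)$. Now \eqref{qbound} gives the estimate for $w$. Consequently $\int w\,ds$ and $\int x\,ds$ equal $2a^3/3$ and $a^2I(a)/\sqrt2$, up to factors $1+O(\e a)$. Inserting these in \eqref{balance} gives the estimate for $\Delta$.
\end{proof}

\subsection*{Appendix B. The Li\'enard equation and the shape of the curve}

Consider an arc of \eqref{sys} from $(0,a)$ to $(0,-b)$, with $b=\Pi(a,\delta)$, and let $T$ be its duration. Between its endpoints $0<x<\xi$. The divergence of the field $\Phi$ in \eqref{sys} is $\delta-2\e x(1+m)$. Its integral along the arc is
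\begin{equation}\label{L}
L(a,\delta)=\int_0^T\big(\delta-2\e x(1+m)\big)d\tau
=\int_{-a}^{b}\left(\frac{\delta}{2x(1-s)}-\e\right)\frac{ds}{1-\e s}.
\end{equation}
Let $\zeta$ be the derivative of the solution with respect to $p\in\{a,\delta\}$. Then $J=\det(\Phi,\zeta)$ satisfies $\dot J=(\operatorname{div}\Phi)J+\det(\Phi,\partial_p\Phi)$ and $J(T)=b\,\partial_p\Pi$. For $p=a$ we have $J(0)=a$ and no forcing term. For $p=\delta$ we have $J(0)=0$ and the forcing term is $-x\dot m>0$. Hence
\begin{equation}\label{der}
\partial_a\Pi=\frac ab\,e^{L},\qquad\partial_\delta\Pi>0 .
\end{equation}

We now eliminate $m$. With $v=\dot x$, the first equation in \eqref{sys} gives
\[
1+m=\frac{v+R}{D},\qquad1+\e m=\frac{1-\e\delta x+\e v}{D}.
\]
Differentiating that equation, we find
\[
\dot v=\delta v+2x(1+\e m)\big(v-D(1+m)\big)=\delta v-2xR\,(1+\e m).
\]
This is the Li\'enard equation
\begin{equation}\label{lienard}
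\ddot x=f(x)\dot x-g(x),
\end{equation}
where
\[
h=\frac{2xR}{D},\qquad f=\delta-\e h,\qquad g=(1-\e\delta x)h .
\]
The functions $h$ and $g$ are positive on $(0,\xi)$ and vanish at its endpoints. For every $c>0$ the polynomial $2xR-cD$ is strictly concave on $[0,+\infty)$. So, if $h\ge c$ at two points, then $h>c$ between them. It follows that on $[0,\xi]$ the function $h$ is first strictly increasing and then strictly decreasing.

Let $F$ and $G$ be the primitives of $f$ and $g$ that vanish at $0$, and put $y=v-F(x)$. Then $\dot y=-g$ and $\frac{d}{d\tau}(y^2/2+G)=gF$. Since $y=m$ when $x=0$, we obtain the first of the identities
\begin{equation}\label{ident}
\frac{b^2-a^2}{2}=\int_0^Tg(x)F(x)\,d\tau,\qquad L=\int_0^Tf(x)\,d\tau .
\end{equation}
The second follows from $2\e x(1+m)=\e h+\frac{d}{d\tau}\log D$.

At a zero of $v$ on the arc we have $\dot v=-g<0$. Thus $x$ rises to a maximum $X(a)$ and then falls. The rising and falling parts are graphs $v=v_+(x,a)>0$ and $v=v_-(x,a)<0$ over $[0,X(a))$, which solve
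\begin{equation}\label{branch}
\frac{dv}{dx}=f-\frac gv,\qquad v_+(0,a)=a,\quad v_-(0,a)=-\Pi(a).
\end{equation}
By \eqref{der} and the variational equation of \eqref{branch}, $\partial_a|v_\pm|>0$. Since distinct orbits do not meet, $X(a)$ is strictly increasing.

The next lemma is the central step. The splitting of $L$ into three parts, and the treatment of the first part, follow the method of Rychkov and Zhang \cite{Ry,Zh}.

\begin{lemma}\label{key}
Fix $\delta$. If $\Pi(a_0)=a_0$ and $L(a_0)=0$, then $\partial_aL(a_0)>0$.
\end{lemma}

\begin{proof}
Since $f(0)=\delta$, the function $F$ is positive for small $x>0$. By \eqref{ident} it must be negative somewhere in $(0,X(a_0))$. So $f$ takes negative values. By the shape of $h$, it has exactly two zeros $x_1<x_2$ in $(0,\xi)$, and it is negative between them and positive elsewhere. The first positive zero $\beta$ of $F$ therefore satisfies $x_1<\beta<x_2$ and $\beta<X(a_0)$.

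For $a$ near $a_0$, write $L=L_1+L_2+L_3$, where the three terms are the integrals of $f$ over the times at which $x\le\beta$, $\beta<x\le x_2$ and $x>x_2$.

\smallskip\noindent\emph{The first part.} On the rising arc over $[0,\beta]$, the variable $y$ decreases and ends at $y=v>0$, so $y>0$. On the falling arc over $[0,\beta]$ we have $y=v-F<0$. On each of these arcs, then, $v/y$ is positive and equals $1$ at both ends. Moreover
\[
\frac{d}{d\tau}\log\frac vy=f+\frac{gF}{vy}.
\]
Therefore, with $y_\pm=v_\pm-F$,
\[
L_1=-\sum_\pm\int_0^\beta\frac{gF}{v_\pm^2\,|y_\pm|}\,dx<0 .
\]
Since $\partial_a|y_\pm|=\partial_a|v_\pm|>0$, we get $\partial_aL_1>0$.

\smallskip\noindent\emph{The second part.} Clearly $L_2\le0$. So $L(a_0)=0$ forces $X(a_0)>x_2$. For $a$ near $a_0$ we thus have
\[
L_2=\sum_\pm\int_\beta^{x_2}\frac{f}{|v_\pm|}\,dx ,
\]
and $\partial_aL_2>0$ because $f<0$ on $(\beta,x_2)$.

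\smallskip\noindent\emph{The third part.} On $(x_2,\xi)$ the function $h$ is strictly decreasing. Hence $f$ is positive and increasing there, while $g$ is positive and strictly decreasing. We may use $\eta=F(x)-F(x_2)$ as a coordinate, and $k(\eta)=g(x)/f(x)$ is strictly decreasing.

Let $H=F(X(a))-F(x_2)$, which is strictly increasing in $a$. Regard $E_\pm=v_\pm^2/2$ as functions of $r=H-\eta$. By \eqref{branch},
\[
E_\pm'(r)=k(H-r)\mp\sqrt{2E_\pm(r)},\qquad E_\pm(0)=0,\qquad
L_3=\sum_\pm\int_0^H\frac{dr}{\sqrt{2E_\pm(r)}} .
\]
Let $\tilde H$ and $\tilde E_\pm$ correspond to some $\tilde a>a$. Then $\tilde E_\pm'(0)=k(\tilde H)<k(H)=E_\pm'(0)$, so $\tilde E_\pm<E_\pm$ for small $r>0$. At a first contact point $r\in(0,H)$ we would have $(E_\pm-\tilde E_\pm)'=k(H-r)-k(\tilde H-r)>0$, which is impossible. Hence $\tilde E_\pm<E_\pm$ on $(0,H)$, and $L_3$ is increasing in $a$.

Since $L_3=L-L_1-L_2$ is differentiable, $\partial_aL_3\ge0$. Adding the three parts completes the proof.
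\end{proof}

\begin{lemma}\label{shape}
There is $a_*\in(0,1)$ such that $\Delta'>0$ on $(0,a_*)$ and $\Delta'<0$ on $(a_*,1)$. For $\delta=\Delta(a)$, the cycle of amplitude $a$ is hyperbolic and attracting if $a<a_*$, and hyperbolic and repelling if $a_*<a<1$.
\end{lemma}

\begin{proof}
We have $\Pi(a,\Delta(a))=a$ on $(0,1)$. By \eqref{der} and the implicit function theorem, $\Delta$ is analytic there and
\begin{equation}\label{slope}
\Delta'(a)=\frac{1-e^{L}}{\partial_\delta\Pi}.
\end{equation}
At a critical point of $\Delta$ we have $L=0$ and $\partial_a\Pi=1$. Differentiating \eqref{der} then gives $\partial_a^2\Pi=\partial_aL$, and so $\Delta''=-\partial_aL/\partial_\delta\Pi<0$ by Lemma \ref{key}. Every critical point is thus a strict local maximum, and there is at most one.

Since $x<1/\delta$, formula \eqref{L} gives
\[
L(a,\Delta(a))\ge\int_{-a}^a\left(\frac{\Delta(a)^2}{2(1-s)}-\e\right)\frac{ds}{1-\e s}.
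\]
As $a\uparrow1$ we have $\Delta(a)\to\Delta(1)>0$, so the right-hand side tends to $+\infty$. Hence $\Delta'<0$ near $1$. On the other hand $\Delta>0$ and $\Delta(0+)=0$, so a critical point exists. The claims on stability follow from \eqref{slope}, because the Poincar\'e map $\Pi\circ\Pi$ has multiplier $e^{2L}$.
\end{proof}

\subsection*{Appendix C. Derivation of the regimes and of the thresholds}

Define
\[
\delta_*=\Delta(a_*),\qquad\hat\delta=\Delta(1),\qquad\mu_*=\lambda^2/\delta_*^2,\qquad\hat\mu=\lambda^2/\hat\delta^2 .
\]
The numbers $\delta_*$ and $\hat\delta$ depend only on $\e$. By Lemmas \ref{curve} and \ref{shape}, $0<\hat\delta<\delta_*<\sqrt8$.

\begin{proof}[Proof of Theorem \ref{th1}]
The cycles correspond to the solutions $a\in(0,1)$ of $\Delta(a)=\delta$. There are none for $\delta>\delta_*$, and only $a_*$ for $\delta=\delta_*$. There are two, $\ain<a_*<\aout$, for $\hat\delta<\delta<\delta_*$. There is one, $\ain<a_*$, for $\delta\le\hat\delta$. Lemma \ref{shape} and \eqref{sign} give their stability, including the case $\delta=\delta_*$. The behavior of the amplitudes follows by inverting the two monotone branches of $\Delta$.

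It remains to describe the other equilibria. By Lemma \ref{basic}, a non-constant equilibrium either lies on $\Gamma\cup(-\Gamma)$, and reaches consensus, or crosses $x=0$ infinitely many times.

\smallskip\noindent\emph{Low mobility: $\delta\ge\sqrt8$.} By Lemma \ref{basic}(iv) and symmetry, no equilibrium other than $O$ meets $x=0$. Also $W_+(1,\delta)=0$, so $\Gamma$ joins $O$ to $Q$ and is a graph over $-1<m<0$. The set $\Gamma\cup(-\Gamma)\cup\{O,P,Q\}$ therefore meets each line $m=m_0$ exactly once. This proves (a).

\smallskip\noindent\emph{The domain of $\Pi$ for $\delta<\sqrt8$.} Near $O$ we have $x\dot m-m\dot x=-(2x^2+\delta xm+m^2)$ up to cubic terms, and this quadratic form is negative definite. So no orbit tends to $O$ in backward time within a quadrant, and $W_+>0$.

If $\delta\ge\hat\delta$, there is a unique $\alpha_1\in(0,1]$ with $W_-(\alpha_1,\delta)=W_+(1,\delta)$, and $\alpha_1=1$ if and only if $\delta=\hat\delta$. The point $(0,\alpha_1)$ is the last intersection of $\Gamma$ with $x=0$, and $\Pi$ is an increasing bijection from $(0,\alpha_1)$ onto $(0,1)$. If $\delta<\hat\delta$, then $\Pi$ is defined on all of $(0,1]$.

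An infinite sequence of iterates of $\Pi$ is monotone. Its limit is not $0$, because $\Pi(a)>a$ for small $a$ by \eqref{sign}. When $\delta\ge\hat\delta$, the sequence cannot increase to $\alpha_1$ either. Indeed, this would give $\alpha_1=\Pi(\alpha_1-)=1$, so $\delta=\hat\delta$; but then $\Pi(a)<a$ near $1$. The limit is therefore a fixed point. Hence every solution with infinitely many crossings is oscillating. This proves the first assertion of the theorem.

\smallskip\noindent\emph{Moderate and intermediate mobility: $\hat\delta<\delta<\sqrt8$.} Part (b) has already been proved. Let $\delta\le\delta_*$. A solution other than $O$ starting strictly inside $\Cout$ is bounded and cannot reach consensus. Its crossings lie in $(0,\aout)$, so they converge to $\ain$ by \eqref{sign}. The crossings of a solution starting outside $\Cout$ exceed $\aout$ and increase, so they cannot converge to a fixed point. This proves (c).

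For the count, put $\alpha_0=1$ and $\alpha_{n+1}=\Pi^{-1}(\alpha_n)$ for $n\ge1$. This sequence decreases strictly and stays above every fixed point of $\Pi$. Its limit is the largest fixed point, or $0$ if there is none. The set $\Gamma\cup(-\Gamma)$ consists of:
\begin{itemize}
\item for each $n\ge0$, one arc in $x>0$ which is a graph over $-\alpha_n<m<\alpha_{n+1}$;
\item the reflections of these arcs about $O$;
\item the points $(0,\pm\alpha_n)$, $n\ge1$.
\end{itemize}
Counting its intersections with the line $m=m_0$, and including $P$ and $Q$, gives \eqref{count}.

\smallskip\noindent\emph{High mobility: $\delta\le\hat\delta$.} Now $W_+(1,\delta)\ge W_-(1,\delta)$. Followed backward through $0\le m\le1$, the final arc of $\Gamma$ either coincides with the orbit of $(0,1)$ or stays to its right. Together with $Q$, it is thus a graph $x=\gamma(m)$ over $[-1,1]$. Here $\gamma>0$ on $[-1,1)$, and $\gamma(1)=0$ if and only if $\delta=\hat\delta$.

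If $\delta<\hat\delta$, the orbit enters $S$ transversally at $(\gamma(1),1)$, so $\Gamma$ has no further points. If $\delta=\hat\delta$, the rest of $\Gamma$ is the segment $(-\xi,0)\times\{1\}$, which issues from $P$. Comparing with the previous cases, we see that $\Gamma$ and $-\Gamma$ form a heteroclinic loop exactly when $\delta=\hat\delta$.

A solution starting with $x>\gamma(m)$ stays to the right of the graph, and is unbounded by Lemma \ref{basic}. The same holds, by symmetry, if $x<-\gamma(-m)$. The remaining set
\[
K=\{(x,m)\in S:-\gamma(-m)\le x\le\gamma(m)\}
\]
is compact and forward invariant, so it is the set of initial points of the equilibria. Its points outside $\Gamma\cup(-\Gamma)\cup\{O,P,Q\}$ give oscillating equilibria, which converge to the only cycle. This proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{The lower bound in (a).} Let $x_0=\sqrt{2/3}$ and $c=x_0^3$, and suppose $\delta\ge c\e$. For $0\le x\le x_0$ we have $R-(1-x^2)D=x(\e x^3-\delta)\le0$. Hence $h\le2x(1-x^2)$ there, and
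\[
F(x)\ge\e\left(cx-x^2+\tfrac12x^4\right)=\tfrac{\e}{2}\,x(x-x_0)^2(x+2x_0)\ge0 .
\]
In particular $h(x_0)\le c$, so the concave polynomial $2xR-cD$ is nonpositive at $x_0$. Its derivative at $x_0$ is
\[
2-4\delta x_0-4(1-\e)-2c\e x_0\le-2+\tfrac43\e<0 .
\]
Thus $h\le c$ and $f\ge0$ for $x\ge x_0$. We conclude that $F\ge0$ on $[0,\xi]$. Since $F>0$ for small $x>0$, \eqref{ident} excludes cycles. A cycle exists for $\delta=\delta_*$, so $\delta_*<c\e$. As $c^2=8/27$, this is the lower bound for $\mu_*$.

\smallskip\noindent\emph{The upper bound in (a).} Let $\delta=\e/3$. We show that the solution from $(0,1)$ returns to $x=0$. By Lemma \ref{curve} this means $\e/3<\hat\delta$, as required.

Suppose it does not return. By Lemma \ref{basic}(ii), it converges to $Q$ or is unbounded. If $v$ vanished at some $x\in(0,\xi)$, then by \eqref{lienard} $x$ would decrease from then on, which is incompatible with both cases. So we obtain a positive solution $v(x)$ of $v'=f-g/v$ on $[0,\xi)$, with $v(0)=1$.

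Put $\theta=2\delta x-\e x^2$ and $B=(1+\theta)R$, and let $\bar x\in(0,\xi]$ be the first positive zero of $B$. Expanding, with $g/R=2x(1-\e\delta x)/D$ and $\delta=\e/3$, we find
\[
D\left[B'-f+(1-\theta)\frac gR\right]=2\e x\big[(1-\e)p_0+\e p_1+\e(1-\e)p_2\big],
\]
where
\[
p_0=1-\tfrac53x+x^2,\qquad p_1=\tfrac79-\tfrac56x+\tfrac16x^3,\qquad p_2=2x^4-\tfrac76x^3 .
\]
For $x\ge0$ we have
\[
p_0\ge\tfrac{11}{36},\qquad p_1\ge\tfrac79-\tfrac59\sqrt{\tfrac53}>0,\qquad p_2\ge p_2\left(\tfrac7{16}\right)>-\tfrac1{36}.
\]
So the right-hand side of the identity is positive for $x>0$. Since $1/(1+\theta)\ge1-\theta$, we get $B'>f-g/B$ on $(0,\bar x)$, and hence
\[
(B-v)'>\frac{g}{Bv}\,(B-v),\qquad(B-v)(0)=0 .
\]
It follows that $B-v$ is positive and increasing on $(0,\bar x)$. This is a contradiction, because $B-v<B$ and $B(\bar x)=0$.

\smallskip\noindent\emph{Part (b).} The function $I$ is positive and continuous on $[0,1]$, with $I(0)=\pi/2$ and $I(1)=4\sqrt2/3$. By Lemma \ref{small}, uniformly in $a\in(0,1]$,
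\[
\frac{\e^2}{\Delta(a)^2}=\frac98\left(\frac{I(a)}{a}\right)^2(1+O(\e)).
\]
Taking $a=1$ gives the expansion of $\hat\mu$, and minimizing over $a$ gives that of $\mu_*$. Moreover
\[
I'(a)=\frac12\int_{-1}^1\frac{r\sqrt{1-r^2}}{(1-ar)^{3/2}}\,dr\longrightarrow+\infty\qquad\text{as }a\uparrow1,
\]
by monotone convergence on $r>0$ and boundedness on $r<0$. So $I(a)/a$ is strictly increasing near $1$, and $\kappa<\frac98I(1)^2=4$.

\smallskip\noindent\emph{Part (c).} As $\mu\to+\infty$ we have $a=\ain\to0$. Lemma \ref{small} gives $\lambda/\sqrt\mu=\Delta(a)\sim4\sqrt2\,\e a/(3\pi)$, which is the claim on the amplitude. By the same lemma, the half-period in the time $\tau$ is
\[
\int_{-a}^a\frac{ds}{2x(1-s)(1-\e s)}=(1+O(a))\int_{-a}^a\frac{ds}{\sqrt{2(a^2-s^2)}}\longrightarrow\frac{\pi}{\sqrt2}.
\]
Since $t=\tau/\sqrt\mu$, the period is asymptotic to $\pi\sqrt{2/\mu}$.
\end{proof}

\end{document}
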